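\documentclass[a4paper,12pt,oneside,reqno]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\WW}{\mathcal W}
\newcommand{\EE}{\mathcal E}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\CC}{\mathcal C}
\newcommand{\vt}{\vartheta}
\newcommand{\e}{\varepsilon}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Exceptional levels for conditional strong large deviations]{Exceptional levels for conditional strong large deviations and the critical moment $\sqrt2$}
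\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $S_n=\sum_{j=1}^nW_jZ_j$ be built from two independent i.i.d.\ sequences. Suppose that a non-lattice condition holds and that the logarithmic moment generating function $f$ of $Z_1$ is finite everywhere. Bovier and Mayer showed that, if the tilted variances have an integrable majorant, then almost surely the tail of $S_n$ given the weights obeys the Bahadur--Rao formula at all levels in the large deviation range. We determine what remains when the majorant is replaced by the condition $\E|f(\vt W_1)|^p<\infty$ for all $\vt$, where $1<p<2$. For $p\ge\sqrt2$ the formula holds outside a Lebesgue null set of levels, of Hausdorff dimension at most $p(2-p)/(2p-2)$, and this dimension is attained. For each $p<\sqrt2$ there are examples in which, almost surely, it fails at every level, by a factor of at least $\exp(n^{2/p^2-1-o(1)})$ for infinitely many $n$. We also find the largest possible dimension of the set of levels with a given stretched exponential error.
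\end{abstract}

\maketitle

\section{Introduction and Results}

Consider two independent sequences $(Z_j)_{j\in\N}$ and $(W_j)_{j\in\N}$, each consisting of i.i.d.\ real random variables. Put $\WW\equiv\sigma(W_j,j\in\N)$ and
\begin{equation}
S_n\equiv\sum_{j=1}^nW_jZ_j.
\end{equation}
Bovier and Mayer \cite{BM} proved that, for almost every environment $(W_j)_{j\in\N}$, the probability $\P(S_n\ge an|\WW)$ satisfies the formula of Bahadur and Ranga Rao \cite{BR} \emph{simultaneously at all levels} $a$ in an interval. They assume a non-lattice condition, the first moment conditions needed to define the limiting rate function, and an integrable majorant for the variances of the tilted summands. They remark that the last hypothesis looks technical. We ask how much of their theorem survives without it.

The answer has two parts. The first bounds the set of levels at which the formula fails, in terms of the number of finite moments of the environment. The second provides examples that attain these bounds. Together they show that the formula can break down completely, and that the moment which prevents this has order $\sqrt2$.

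\subsection{Conditional strong large deviations}
The following is assumed throughout.

\begin{assumption}\label{A}
\begin{enumerate}[(i)]
\item $Z_1$ is not a.s.\ constant and $\P(W_1\ne0)>0$. If $Z_1$ is lattice valued, the law of $W_1$ is not purely atomic.
\item $f(t)\equiv\log\E[\exp(tZ_1)]$ is finite for all $t\in\R$.
\end{enumerate}
\end{assumption}

For $p\ge1$ we consider the moment condition
\begin{equation}
\E\big[|f(\vt W_1)|^p\big]<\infty\quad\text{for all }\vt\in\R.\tag{$\mathrm M_p$}
\end{equation}
By convexity, $(\mathrm M_1)$ is equivalent to Condition (iii) of \cite[Theorem 4]{BM}. Assume $(\mathrm M_1)$ and set
\begin{equation}
\Psi_n(\vt)\equiv\frac1n\sum_{j=1}^nf(\vt W_j),\qquad g(\vt)\equiv\E[f(\vt W_1)],\qquad J\equiv g'\big((0,\infty)\big).
\end{equation}
The function $g'$ is continuous and strictly increasing. For $a\in J$ let $\vt(a)$ solve $g'(\vt)=a$. Almost surely, for every $a\in J$ and all large $n$, the equation $\Psi_n'(\vt)=a$ has a unique solution $\vt_n(a)>0$. Let
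\[
I_n(a)\equiv a\vt_n(a)-\Psi_n(\vt_n(a)),\qquad\sigma_n^2(a)\equiv\Psi_n''(\vt_n(a)).
\]
The conditional Bahadur--Rao formula at level $a$ reads
\begin{equation}\label{BRf}
\P(S_n\ge an|\WW)=\frac{\exp(-nI_n(a))}{\sqrt{2\pi n}\,\vt_n(a)\sigma_n(a)}(1+o(1)),\qquad n\to\infty.
\end{equation}
We call $a\in J$ \emph{exceptional} if \eqref{BRf} is false, and write $\EE$ for the random set of exceptional levels.

\begin{theorem}[Bovier and Mayer \cite{BM}]\label{thmBM}
Let Assumption \ref{A} and $(\mathrm M_1)$ hold. Suppose that $Z_1$ has a density, or that $Z_1$ is lattice valued and the law of $W_1$ dominates a positive multiple of Lebesgue measure on some interval. If
\begin{equation}\label{major}
\E\Big[\sup_\vt W_1^2f''(\vt W_1)\Big]<\infty,
\end{equation}
then $\EE=\emptyset$ almost surely.
\end{theorem}

Condition \eqref{major} is needed only with the supremum taken over bounded intervals. In that form it follows from $(\mathrm M_2)$, see Lemmas \ref{basic} and \ref{conseq}. Thus the range of interest is $p<2$.

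\subsection{Upper bounds on the exceptional set}
To measure how badly \eqref{BRf} fails, define
\begin{equation}
R_n(a)\equiv-\log\P(S_n\ge an|\WW)-nI_n(a)\ge0,\qquad
\chi(a)\equiv\limsup_{n\to\infty}\frac{\log(1+R_n(a))}{\log n},
\end{equation}
and let $\EE_\kappa\equiv\{a\in J:\chi(a)>\kappa\}$ for $\kappa\ge0$. In the situations below $\sigma_n^2(a)=o(n)$, so that \eqref{BRf} implies $R_n(a)=O(\log n)$. Hence $\EE_\kappa\subset\EE$. At a level in $\EE_\kappa$, the formula overestimates the probability by a factor larger than $\exp(n^\kappa)$ infinitely often. Put
\begin{equation}
d_{p,r}(\kappa)\equiv\frac{1-r(1+\kappa)/2}{1-1/p},\qquad d_p(\kappa)\equiv d_{p,p}(\kappa).
\end{equation}
Note that $d_p(0)=p(2-p)/(2p-2)$ is at most $1$ precisely when $p\ge\sqrt2$. We write $\HH^s$ and $\dim$ for Hausdorff measure and dimension.

\begin{theorem}\label{upper}
Let Assumption \ref{A} and $(\mathrm M_p)$ hold, with $1<p<2$. Then the following are true almost surely.
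\begin{enumerate}[(a)]
\item If $p\ge\sqrt2$, then $\HH^{d_p(0)}(\EE)=0$. In particular, \eqref{BRf} holds for Lebesgue almost every $a\in J$.
\item $R_n(a)=o(n^{2/p-1})$ locally uniformly in $a\in J$, and
\[
\dim\EE_\kappa\le d_p(\kappa)\qquad\text{for all }0\le\kappa<2/p-1.
\]
\end{enumerate}
\end{theorem}

The proof occupies Section \ref{secupper}.

\subsection{Matching lower bounds}
The failure of \eqref{BRf} is caused by gaps in the support of $Z_1$, which large weights magnify.

\begin{assumption}\label{G}
$Z_1\ge0$, $W_1>0$, and there are $q\ge1$, $0<\beta\le q$ and $q<\alpha<2\beta$ such that:
\begin{enumerate}[(i)]
\item $f$ is regularly varying at $+\infty$ with index $q$;
\item $W_1$ has a density $\pi$ that is regularly varying at $+\infty$ with index $-\alpha-1$;
\item there are $t_k\to\infty$ with $t_k\dist\big(f'(t_k),\supp Z_1\big)\ge t_k^{\beta-o(1)}$.
\end{enumerate}
\end{assumption}

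\begin{theorem}\label{lower}
Let Assumptions \ref{A} and \ref{G} hold. Put $p\equiv\alpha/q$ and $r\equiv\alpha/\beta$, so that $1<p\le r<2$. Then $(\mathrm M_{p'})$ holds for all $1\le p'<p$, and the following are true almost surely.
\begin{enumerate}[(a)]
\item If $pr<2$, then $\chi(a)\ge2/(pr)-1$ for every $a\in J$. In particular, $\EE=J$.
\item For every non-empty open interval $J'\subset J$ and every $0\le\kappa<2/r-1$,
\[
\dim(\EE_\kappa\cap J')\ge\min\{1,d_{p,r}(\kappa)\}.
\]
\item If $\beta=q$, so that $r=p$, then equality holds in (b). Moreover,
\[
\dim\EE=\min\Big\{1,\frac{p(2-p)}{2(p-1)}\Big\},
\]
and $\chi(a)=\max\{0,2/p^2-1\}$ for Lebesgue almost every $a\in J$.
\end{enumerate}
\end{theorem}

We prove this in Section \ref{seclower}. The failure that we exhibit occurs along a subsequence of $n$, which depends on the environment and on $a$.

\begin{remark}
Here is a heuristic for the exponents when $r=p$. Among the first $N$ summands, about $N^{1-p/2}$ have a gap wider than $\sqrt N$. Each of these spoils the local limit theorem near a value of $\vt$ at which its tilted mean lies in the gap. As $n$ runs from $N$ to $2N$, the saddle point $\vt_n(a)$ sweeps an interval of length about $N^{1/p-1}$, because the rate function is random. It therefore meets about $N^{1/p-p/2}$ bad values, and this exponent changes sign at $p=\sqrt2$.
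\end{remark}

\subsection{Examples}\label{examples}
In each example we choose $t_k$ so that $f'(t_k)$ is the midpoint of the $k$-th gap of the support, for large $k$.
\begin{enumerate}
\item Let $Z_1$ have a density proportional to $\exp(-e^{1/(1-z)})$ on the set
\[
\bigcup_{k\ge1}\Big[1-\frac1{2k},1-\frac1{2k+1}\Big].
\]
Then $f(t)\sim t$. For $0\le t\le e^{k/2}$ we have
\[
f'(t)\le1-1/k+e^t\,\P(Z_1>1-1/k)=1-1/k+o(1/k).
\]
Thus $t_k>e^{k/2}$, whereas the $k$-th gap has length of order $k^{-2}$. Hence $q=\beta=1$.

\item Fix $q>1$. Let $\P(Z_1=z)$ be proportional to $\exp(-z^{q/(q-1)})$ on the set of integers $\{\lfloor e^{\sqrt k}\rfloor:k\in\N\}$. The ratio of consecutive points tends to $1$, so
\[
f(t)\sim\sup_{z>0}\big(tz-z^{q/(q-1)}\big)=c\,t^q.
\]
By convexity $f'(t)\sim cq\,t^{q-1}$. The gap next to $z$ has length $z^{1-o(1)}$. Hence $\beta=q$.

\item Let $\P(Z_1=k)$ be proportional to $e^{-k^4}$ for $k=0,1,2,\dots$, and let $\P(W_1>w)=w^{-3/2}$ for $w\ge1$. As in (2), $q=4/3$, but now $\beta=1$. Thus $p=9/8$ and $r=3/2$. For this log-concave law, almost surely $\chi(a)\ge5/27$ at every level.
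\end{enumerate}

Given $p\in(1,2)$, take $\pi(w)$ proportional to $w^{-pq-1}(\log w)^{-2}$ on $[2,\infty)$ in (1) or (2). Then $(\mathrm M_p)$ itself holds and Theorem \ref{lower}(c) applies. So the dimension bounds of Theorem \ref{upper} are attained whenever they are at most $1$, and the threshold $\sqrt2$ cannot be lowered. All these examples satisfy every hypothesis of Theorem \ref{thmBM} except \eqref{major}. Letting $p\downarrow1$, we see that those hypotheses do not even imply $R_n(a)=O(n^{1-\eta})$ for a universal $\eta>0$.

\begin{remark}
The limiting rate function gives no warning. If $\P(W_1>w)=w^{-\alpha}$ for $w\ge1$, then $g(\vt)=\alpha\vt^\alpha\int_\vt^\infty f(t)t^{-\alpha-1}dt$ is real analytic on $(0,\infty)$.
\end{remark}

\subsection{Related results}
Theorem \ref{thmBM} was derived from the general theorem of Chaganty and Sethuraman \cite{CS}. Conditional large deviations on the logarithmic scale are due to Comets \cite{C}, and refinements in the setting of source coding to Dembo and Kontoyiannis \cite{DK}. Since \cite{BM}, Liao and Ramanan \cite{LR} have obtained quenched sharp estimates for random projections of $\ell_p$-spheres and balls. Niu, Ray Choudhury and Katsevich \cite{NRK} proved a conditional saddlepoint approximation, in probability, for levels tending to the mean. Concetti and Franchini \cite{CF} apply Theorem \ref{thmBM} to random energies, after verifying \eqref{major}. These works give sufficient conditions. We know of no earlier study of the set $\EE$.

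Several of our tools are classical. Lemma \ref{LLT} is a triangular array version of Stone's local limit theorem \cite{St}, with the usual Fourier proof. Lemma \ref{lusin} is a Luzin property of the type known for fractional Sobolev maps \cite{FKR}, and the regular dyadic covers in its proof are borrowed from \cite{BKK}. Describing a random exceptional set through its approximation by the locations of large jumps is familiar from Jaffard's work on L\'evy processes \cite{Ja}.

\section{Application to moment conditions on the weights}

For $q\ge1$, let $\mathcal M_q$ be the class of models that satisfy Assumption \ref{A} and have $f(t)=O(|t|^q)$ as $|t|\to\infty$. Bounded $Z_1$ corresponds to $q=1$ and sub-Gaussian $Z_1$ to $q=2$.

\begin{corollary}
For a model in $\mathcal M_q$ with $\E|W_1|^{q\sqrt2}<\infty$, almost surely \eqref{BRf} holds at Lebesgue almost every level in $J$. For each $m<q\sqrt2$ there is a model in $\mathcal M_q$ satisfying $(\mathrm M_1)$ and $\E|W_1|^m<\infty$ in which, almost surely, \eqref{BRf} holds at no level in $J$.
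\end{corollary}

\begin{proof}
The first hypothesis implies $(\mathrm M_{\sqrt2})$, so Theorem \ref{upper}(a) applies. For the second claim, use Theorem \ref{lower}(a) and Example (1) or (2), with weights $W_1\ge1$ and $\max\{m,q\}<\alpha<q\sqrt2$.
\end{proof}

Since $q$ is arbitrary, no fixed number of moments of $W_1$ can replace \eqref{major} in Theorem \ref{thmBM}.

\section{Proof of Theorem \ref{upper}}\label{secupper}

Fix $\Theta=[\vt_0,\vt_*]\subset(0,\infty)$. It is enough to treat levels $a\in g'(\Theta)$. We write $A^h$ for the closed $h$-neighbourhood of a set $A\subset\R$, $|A|$ for the length of an interval, and $\|\cdot\|$ for the supremum norm on $\Theta^1$. Constants $c,C$ may change from line to line. Put $\gamma\equiv1-1/p\in(0,1/2)$ and
\begin{gather*}
Y_j\equiv W_jZ_j,\qquad f_j(u)\equiv f(uW_j),\qquad\mu_j(du)\equiv f_j''(u)\,du,\\
F_j\equiv1+\log\E\big[e^{(\vt_*+7)|Y_j|}\,\big|\,\WW\big]\ge1.
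\end{gather*}
Since $e^{|y|}\le e^y+e^{-y}$, Condition $(\mathrm M_p)$ gives $\E[F_1^p]<\infty$. In this section $N$ runs through the powers of $2$, unless stated otherwise. Summing geometric series shows that, for $b>0$ and $v>p$,
\begin{equation}\label{dyadic}
\sum_NN^{(p-v)b}\,\E[F_1^v;F_1\le N^b]+\sum_NN^{(p-1)b}\,\E[F_1;F_1>N^b]\le C\,\E[F_1^p].
\end{equation}

Let $\P_u$ be the conditional law given $\WW$, with each $Y_j$ tilted by the density $\exp(uY_j-f_j(u))$. Under $\P_u$ the $Y_j$ are independent, with means $f_j'(u)$ and variances $f_j''(u)$. Moreover,
\begin{equation}\label{tilt}
\P(S_n\ge an|\WW)=e^{-n(ua-\Psi_n(u))}\,\E_u\big[e^{-u(S_n-an)};S_n\ge an\big].
\end{equation}

The first lemma bounds tilted variances by increments of tilted means.

\begin{lemma}\label{basic}
Let $A\subset\N$ be finite and $h>0$. Put $T=\sum_{j\in A}(Y_j-f_j'(u))$ and $\Delta=\sum_{j\in A}\mu_j([u-h,u+h])$. Then
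\begin{equation}\label{increment}
\E_u[e^{\pm hT}]\le e^{h\Delta},\qquad\sum_{j\in A}f_j''(u)\le2h^{-2}(e^{h\Delta}-1).
\end{equation}
For $|u|\le\vt_*+5$ we have $\E_u[e^{|Y_j|}]\le e^{2F_j}$, $|f_j'(u)|\le2F_j$, and
\begin{equation}\label{local}
f_j''(u)\le CF_j\,\mu_j\big([u-1/F_j,u+1/F_j]\big)\le CF_j^2.
\end{equation}
\end{lemma}

\begin{proof}
By convexity, $f_j(u\pm h)-f_j(u)\mp hf_j'(u)\le h\mu_j([u-h,u+h])$. This gives the first bound in \eqref{increment}. The second follows from $1+h^2T^2/2\le\cosh(hT)$.

Let $|u|\le\vt_*+6$. Then $-f_j(u)\le f_j(-u)\le F_j$, and so $\E_u[e^{|Y_j|}]\le e^{2F_j}$. Jensen's inequality gives $|f_j'(u)|\le2F_j$. For \eqref{local}, apply \eqref{increment} with $A=\{j\}$ and $h=1/F_j$, noting that $h\Delta\le4$.
\end{proof}

In particular $g'=\E[f_1']$, and $g'$ is locally absolutely continuous with density $\E[f_1'']$. Next we control the motion of the saddle point. Let $\xi_j\equiv f_j'-g'$.

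\begin{lemma}\label{MZ}
For all $x,y>0$ and all integers $N\ge1$,
\begin{equation}\label{maximal}
\P\Big(\max_{n\le N}\Big\|\sum_{j=1}^n\xi_j\Big\|>y\Big)\le\frac{CN}{y^2}\E[F_1^2;F_1\le x]+\frac{CN}y\E[F_1;F_1>x].
\end{equation}
Consequently, $\|\Psi_n'-g'\|=o(n^{-\gamma})$ almost surely.
\end{lemma}

\begin{proof}
We use the bracketing inequality \cite[Theorem 2.14.2]{VW}. Suppose that a class of functions has envelope $\bar F$ and can be covered by $B(\e)$ brackets of $L^2$-size $\e\|\bar F\|_{L^2}$. Then the expected supremum over the class of the absolute centred sum of $N$ i.i.d.\ terms is at most
\[
C\sqrt N\,\|\bar F\|_{L^2}\int_0^1\sqrt{1+\log B(\e)}\,d\e.
\]

Take $\eta_j(u)=f_j'(u)\ind_{\{F_j\le x\}}$ for $u\in\Theta^1$, with envelope $\bar F=2F_1\ind_{\{F_1\le x\}}$. The map $\eta_1$ is non-decreasing, and for $u<v$,
\[
\E[(\eta_1(v)-\eta_1(u))^2]\le\E[2\bar F\eta_1(v)]-\E[2\bar F\eta_1(u)].
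\]
The function $u\mapsto\E[2\bar F\eta_1(u)]$ is continuous and increases by at most $4\E[\bar F^2]$ on $\Theta^1$. Therefore $B(\e)\le\lceil4/\e^2\rceil$. So $V=\|\sum_{j\le N}(\eta_j-\E\eta_j)\|$ satisfies $(\E V)^2\le CN\E[\bar F^2]$. By the Efron--Stein inequality, the variance of $V$ obeys the same bound. Doob's inequality now gives the first term in \eqref{maximal}.

The remaining part of every partial sum has norm at most
\[
2\sum_{j\le N}\big(F_j\ind_{\{F_j>x\}}+\E[F_1;F_1>x]\big),
\]
and Markov's inequality gives the second term. For the last claim, take $x=N^{1/p}$ and $y=\e N^{1/p}$, and use \eqref{dyadic} and the Borel--Cantelli lemma.
\end{proof}

Choose $K$ with $\P(0<|W_1|\le K)>0$. In the lattice case, also require that the non-atomic part of the law of $W_1$ charges $[-K,K]$. Let $\LL_n\equiv\{j\le n:|W_j|\le K\}$. The $F_j$ with $j\in\LL_n$ are bounded by a constant. As $f''$ is continuous and positive, almost surely for large $n$,
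\begin{equation}\label{convex}
\Psi_n''(u)\ge\frac1n\sum_{j\in\LL_n}f_j''(u)\ge c,\qquad u\in\Theta^1.
\end{equation}
Together with Lemma \ref{MZ} this yields
\begin{equation}\label{motion}
\sup_{a\in g'(\Theta)}|\vt_n(a)-\vt(a)|=o(n^{-\gamma})\quad\text{a.s.}
\end{equation}

\begin{lemma}\label{LLT}
Almost every environment has the following property. Let $u_n\in\Theta^1$ and $\LL_n\subset A_n\subset\{1,\dots,n\}$ be any sequences such that
\begin{equation}\label{UI}
\lim_{L\to\infty}\limsup_{n\to\infty}\frac1n\sum_{j\in A_n}f_j''(u_n)\ind_{\{F_j>L\}}=0.
\end{equation}
Put $T_n=\sum_{j\in A_n}(Y_j-f_j'(u_n))$ and $B_n^2=\sum_{j\in A_n}f_j''(u_n)$. Then, for each $\ell>0$,
\[
\sqrt{2\pi}\,B_n\,\P_{u_n}\big(T_n\in[x,x+\ell]\big)
\]
is bounded in $x$ and $n$, and converges to $\ell$ for each fixed $x$.
\end{lemma}

\begin{proof}
Let $\varphi_{u,w}$ be the characteristic function of $wZ_1$ after tilting with parameter $u$. For $|w|\le K$ define
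\[
\psi(w,t)=\min_{u\in\Theta^1}\frac{1-|\varphi_{u,w}(t)|^2}{t^2}\quad(t\ne0),\qquad\psi(w,0)=\min_{u\in\Theta^1}w^2f''(uw).
\]
This function is continuous and non-negative. For $w\ne0$ it vanishes only if $t\ne0$ and $e^{itwZ_1}$ is a.s.\ constant. For fixed $t$, this happens for no $w\ne0$ in the non-lattice case and for countably many $w$ in the lattice case. Thus $\E[\psi(W_1,t);|W_1|\le K]$ is positive and continuous in $t$. By the uniform law of large numbers on compact sets, almost surely the following holds. For each $t_0$ there is $c>0$ such that, for large $n$,
\begin{equation}\label{cf}
\prod_{j\in\LL_n}|\varphi_{u,W_j}(t)|\le\exp\Big(-\frac{t^2}2\sum_{j\in\LL_n}\psi(W_j,t)\Big)\le e^{-cnt^2},\qquad|t|\le t_0,\ u\in\Theta^1.
\end{equation}

Fix an environment satisfying \eqref{convex} and \eqref{cf}. By \eqref{UI} and \eqref{local}, $cn\le B_n^2\le Cn$ for large $n$. The summands with $F_j\le L$ have uniformly bounded exponential moments by Lemma \ref{basic}, so \eqref{UI} implies Lindeberg's condition. Hence the characteristic function $\Phi_n$ of $T_n/B_n$ converges to $e^{-t^2/2}$. By \eqref{cf}, $|\Phi_n(t)|\le e^{-ct^2}$ for $|t|\le t_0B_n$.

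Let $v$ be continuous and integrable, with compactly supported Fourier transform $\hat v$. Then
\[
\sqrt{2\pi}\,B_n\,\E_{u_n}[v(T_n-x)]=\frac1{\sqrt{2\pi}}\int\hat v(t/B_n)e^{-itx/B_n}\Phi_n(t)\,dt.
\]
This is bounded in $x$ and $n$, and it converges to $\int v$ by dominated convergence. The indicator of a bounded interval lies between two such functions whose integrals are arbitrarily close \cite{Va}. The lemma follows.
\end{proof}

\begin{lemma}\label{conseq}
Almost surely the following hold.
\begin{enumerate}[(a)]
\item If $a\in g'(\Theta)$ and \eqref{UI} holds with $u_n=\vt_n(a)$ and $A_n=\{1,\dots,n\}$, then $a\notin\EE$.
\item Uniformly in $a\in g'(\Theta)$, we have $\sigma_n^2(a)=o(n^{2/p-1})$ and, for large $n$,
\begin{equation}\label{Rsigma}
R_n(a)\le\tfrac12\log n+C\sigma_n^2(a).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\vt_n=\vt_n(a)$ and $\sigma_n=\sigma_n(a)$. For (a), use \eqref{tilt} with $u=\vt_n$ and approximate the exponential from above and below by step functions. Lemma \ref{LLT} gives
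\[
\sqrt{2\pi n}\,\sigma_ne^{-R_n(a)}\to\int_0^\infty e^{-\vt(a)x}dx=1/\vt(a),
\]
which is \eqref{BRf}.

For (b), \eqref{local} and the Marcinkiewicz--Zygmund law with exponent $p/2<1$ give $n\sigma_n^2\le C\sum_{j\le n}F_j^2=o(n^{2/p})$. Let $H=\sum_{j\in\LL_n}f_j$ and $T=\sum_{j\in\LL_n}Y_j-H'(\vt_n)$. Take $|x|\le2\sqrt n\sigma_n=o(n)$. By \eqref{convex} there is $u\in\Theta^1$ with $H'(u)=H'(\vt_n)+x$ and $|u-\vt_n|\le C|x|/n$. Lemma \ref{LLT} with $A_n=\LL_n$ applies to every sequence $u_n$. Hence
\[
\P_u(T\in[x,x+1])\ge cn^{-1/2},
\]
uniformly in $a$ and $x$. On the coordinates in $\LL_n$, convexity of $H$ shows that the density of $\P_{\vt_n}$ with respect to $\P_u$ is at least $e^{(\vt_n-u)T}$. Since $\sigma_n^2\ge c$, we obtain
\[
\P_{\vt_n}(T\in[x,x+1])\ge n^{-1/2}e^{-C\sigma_n^2}.
\]
Under $\P_{\vt_n}$, the variable $S_n-an-T$ is centred and independent of $T$. By Chebyshev's inequality its modulus is at most $2\sqrt n\sigma_n$ with probability at least $3/4$. Thus $\P_{\vt_n}(0\le S_n-an\le1)\ge\frac34n^{-1/2}e^{-C\sigma_n^2}$, and \eqref{tilt} gives \eqref{Rsigma}.
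\end{proof}

The main step is to verify \eqref{UI} on the whole range swept by the saddle point.

\begin{lemma}\label{cover}
Let $p\ge\sqrt2$ and $s=d_p(0)$. Almost surely, for $\HH^s$-almost every $\vt\in\Theta$,
\begin{equation}\label{coverclaim}
\lim_{L\to\infty}\limsup_{N\to\infty}\ \sup_{|u-\vt|\le N^{-\gamma}}\frac1N\sum_{j=1}^Nf_j''(u)\ind_{\{F_j>L\}}=0.
\end{equation}
\end{lemma}

\begin{proof}
Note that $\gamma s=1-p/2$. We first construct a local substitute for the majorant \eqref{major}. Let $\rho=F_1^{-2\gamma}\in[1/F_1,1]$ and
\[
G(\vt)\equiv F_1\,\mu_1([\vt-5\rho,\vt+5\rho]).
\]
Let $\nu$ be a measure on $\Theta$ with $\nu(Q)\le|Q|^s$ for all intervals $Q$. By Fubini's theorem,
\[
\int G\,d\nu\le F_1\,\mu_1(\Theta^5)(10\rho)^s\le CF_1^{2-2\gamma s}=CF_1^p.
\]
Hence $\E[G(\vt)]<\infty$ for $\nu$-almost every $\vt$. By Frostman's lemma \cite[Theorem 8.8]{Ma}, every Borel set of positive $\HH^s$-measure carries a non-zero measure of this kind. Therefore
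\begin{equation}\label{Gfinite}
\E[G(\vt)]<\infty\quad\text{for $\HH^s$-almost every }\vt\in\Theta.
\end{equation}

Now fix $\e\in(0,1)$ and $L\in\N$. Consider the intervals $Q$ of length $4N^{-\gamma}$ centred at the points of $N^{-\gamma}\Z\cap\Theta^1$. Put
\[
U_j(Q)\equiv\ind_{\{L<F_j\le\sqrt N\}}\sup_{u\in Q}f_j''(u).
\]
Call $Q$ \emph{bad} if
\begin{equation}\label{bad}
\sum_{j=1}^N\big(U_j(Q)-\E U_j(Q)\big)>\e N\quad\text{or}\quad\sum_{j=1}^N\mu_j\big(Q^{1/\sqrt N}\big)\ind_{\{F_j>\sqrt N\}}>\e\sqrt N.
\end{equation}
Each point belongs to at most $C(1+N^\gamma/F_1)$ of the sets $Q^{1/F_1}$. So \eqref{local} gives, on $\{F_1\le\sqrt N\}$,
\[
\sum_QU_1(Q)^2\le CF_1^3\sum_Q\mu_1(Q^{1/F_1})\le CF_1^4(1+N^\gamma/F_1)\le C\sqrt N\,F_1^3.
\]
The sets $Q^{1/\sqrt N}$ have bounded overlap. Apply Chebyshev's inequality to the first event in \eqref{bad} and Markov's inequality to the second. As $|Q|^s\le CN^{p/2-1}$, we get
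\[
\E\Big[\sum_{Q\text{ bad}}|Q|^s\Big]\le\frac C{\e^2}\Big(N^{(p-3)/2}\,\E[F_1^3;F_1\le\sqrt N]+N^{(p-1)/2}\,\E[F_1;F_1>\sqrt N]\Big).
\]
This is summable over $N$ by \eqref{dyadic}. Thus, almost surely, the points lying in a bad interval for infinitely many $N$ form an $\HH^s$-null set. Discard these sets for all rational $\e$ and all $L$, together with the null set in \eqref{Gfinite}.

Let $\vt$ be one of the remaining points. For large $N$, the interval $[\vt-N^{-\gamma},\vt+N^{-\gamma}]$ is contained in some $Q$ that is not bad. By \eqref{increment} with $h=N^{-1/2}$,
\[
\sum_{j=1}^Nf_j''(u)\ind_{\{F_j>\sqrt N\}}\le4\e N,\qquad u\in Q.
\]
If $F_1\le\sqrt N$, then $N^{-\gamma}\le\rho$, and so $Q^{1/F_1}\subset[\vt-5\rho,\vt+5\rho]$. By \eqref{local}, $\E U_1(Q)\le C\,\E[G(\vt);F_1>L]$. The upper limit in \eqref{coverclaim} is therefore at most $5\e+C\,\E[G(\vt);F_1>L]$. Let $\e\to0$ and $L\to\infty$.
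\end{proof}

The map $g'$ need not be Lipschitz, so the passage from $\vt$ to $a$ requires an argument.

\begin{lemma}\label{lusin}
Let $2-p<s\le1$ and $A\subset\Theta$. If $\HH^s(A)=0$, then $\HH^s(g'(A))=0$.
\end{lemma}

\begin{proof}
For $s=1$ this is absolute continuity. Let $s<1$ and $\e\in(0,1)$. Cover $A$ by half-open dyadic intervals $I$ meeting $\Theta$, with $\sum|I|^s\le\e$. Replace them by the maximal dyadic intervals $Q$ such that $\sum_{I\subset Q}|I|^s\ge|Q|^s$. These are disjoint and cover $A$. Moreover, by their definition and maximality,
\begin{equation}\label{packing}
\sum_Q|Q|^s\le\e,\qquad\sum_{Q\subset P}|Q|^s\le|P|^s\quad\text{for every dyadic interval }P.
\end{equation}

For $k\ge0$ let $\lambda_k=\E[\mu_1;2^k\le F_1<2^{k+1}]$. Then $|g'(Q)|=\sum_k\lambda_k(Q)$ and $\lambda_k(\Theta^3)\le C2^{k(1-p)}$. Fix $k$, and let $P$ run over the dyadic intervals of length $2^{-k}$ that meet $\Theta$. Write $3P$ for the concentric interval of triple length. By \eqref{local}, $\lambda_k(Q)\le C2^k|Q|\lambda_k(3P)$ for $Q\subset P$. By \eqref{packing}, the numbers $\omega_P=\sum_{Q\subset P}(2^k|Q|)^s$ satisfy $\omega_P\le1$ and $\sum_P\omega_P\le\e2^{ks}$. H\"older's inequality gives
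\[
\sum_{|Q|\le2^{-k}}\lambda_k(Q)^s\le C\sum_P\omega_P\lambda_k(3P)^s\le C(\e2^{ks})^{1-s}\,2^{k(1-p)s}.
\]
There are at most $\e2^{ks}$ intervals $Q$ with $|Q|>2^{-k}$, so H\"older's inequality gives the same bound for them. Hence
\[
\sum_Q|g'(Q)|^s\le C\e^{1-s}\sum_{k\ge0}2^{ks(2-p-s)}\le C\e^{1-s}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
(a) Suppose that \eqref{coverclaim} holds at $\vt$, and let $a=g'(\vt)$. By \eqref{motion}, $|\vt_n(a)-\vt|\le N^{-\gamma}$ for $N/2<n\le N$ and $N$ large. So Lemma \ref{conseq}(a) shows that $a\notin\EE$. Since $2-p<d_p(0)\le1$, Lemmas \ref{cover} and \ref{lusin} finish the proof.

(b) The first claim is Lemma \ref{conseq}(b). For the second we may take $\kappa>0$, since $\EE_0=\bigcup_k\EE_{1/k}$. Put $b=(1+\kappa)/2<1/p$. We may also assume that $d_p(\kappa)=(1-pb)/\gamma<1$. Fix $s\in(d_p(\kappa),1)$.

For large $N$ let $m=\lceil b\log_2N\rceil$. Split the measure $\Psi_N''(u)du$ into the parts
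\[
\lambda_k=\frac1N\sum_{j=1}^N\mu_j\ind_{\{2^k\le F_j<2^{k+1}\}}\quad(0\le k<m),\qquad\lambda_m=\frac1N\sum_{j=1}^N\mu_j\ind_{\{F_j\ge2^m\}}.
\]
The law of large numbers for $F_j^p$ gives $\lambda_k(\Theta^3)\le C2^{k(1-p)}$. Call a dyadic interval $P$ \emph{heavy} if it meets $\Theta^1$, has length $2^{-k}$ with $0\le k\le m$, and satisfies $\lambda_k(3P)>N^\kappa2^{-k}$. The number of heavy intervals of length $2^{-k}$ is at most
\[
n_k\equiv C2^{k(2-p)}N^{-\kappa}.
\]
If a dyadic interval of length $2^{-k}$ meets $\Theta^1$ and is not heavy, then the density of $\lambda_k$ on it is at most $CN^\kappa$. For $k<m$ this follows from \eqref{local}. For $k=m$ it follows from \eqref{increment} with $h=2^{-m}$, because then $h\Delta\le N^{2b}2^{-2m}\le1$.

Let $N/2<n\le N$. If $\vt_n(a)$ lies in no heavy interval, then
\[
\sigma_n^2(a)\le2\Psi_N''(\vt_n(a))\le CN^\kappa\log N.
\]
Also $|\Psi_N'(\vt_n(a))-a|\le N^{-\gamma}$ by Lemma \ref{MZ}. In view of \eqref{Rsigma}, each $a\in\EE_\kappa\cap g'(\Theta)$ therefore lies, for infinitely many $N$, within distance $N^{-\gamma}$ of $\Psi_N'(P)$ for some maximal heavy interval $P$.

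Let $P$ run over the maximal heavy intervals of length $2^{-k}$. Their dyadic ancestors are not heavy, so
\[
\sum_P|\Psi_N'(P)|\le CkN^\kappa n_k2^{-k}+\sum_{l\ge k}\lambda_l(\Theta^3)\le C2^{k(1-p)}\log N.
\]
By H\"older's inequality,
\begin{align*}
\sum_P\big(|\Psi_N'(P)|+2N^{-\gamma}\big)^s&\le C2^{k(2-p-s)}N^{-\kappa(1-s)}\log N+Cn_kN^{-\gamma s}\\
&\le C\big(N^{-\kappa(1-s)}+N^{1-pb-(1-b)s}+N^{1-pb-\gamma s}\big)\log N.
\end{align*}
In the second line we bounded each term by its values at $k=0$ and $k=m$. All three exponents are negative, since $1-b>\gamma$ and $\gamma s>1-pb$. The sum over $k\le m$ and over $N$ is thus finite, and $\HH^s(\EE_\kappa\cap g'(\Theta))=0$. The null set of environments excluded here does not depend on $\kappa$ or $s$.
\end{proof}

\section{Proof of Theorem \ref{lower}}\label{seclower}

We keep the notation of Section \ref{secupper}, with $p=\alpha/q$ and $\gamma=1-1/p$, but $N$ is no longer restricted to powers of $2$. We use the uniform convergence theorem, Karamata's theorem and the monotone density theorem for regularly varying functions \cite[Chapter 1]{BGT}.

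Since $Z_1\ge0$, we have $|f(-t)|\le f(t)$ for $t\ge0$. Hence $(\mathrm M_{p'})$ holds for $p'<p$. Thus Lemma \ref{basic}, \eqref{maximal} and \eqref{convex} are available, $\vt_n(a)\to\vt(a)$ uniformly on $g'(\Theta)$, and
\begin{equation}\label{rate}
\|\Psi_n'-g'\|\le n^{-\gamma+o(1)}\quad\text{a.s.}
\end{equation}
The derivative $f'$ is regularly varying with index $q-1$. Locally uniformly in $u>0$, as $x\to\infty$,
\[
\int_x^{2x}w^2f''(uw)\pi(w)\,dw\le Cx^2\pi(x)f'(2ux)=x^{q-\alpha+o(1)}.
\]
Summing over dyadic $x$ shows that $g'$ is locally Lipschitz on $(0,\infty)$.

The variable $F_1=1+f((\vt_*+7)W_1)$ has a continuous law, whose tail is regularly varying with index $-p$. Define $x_N$ and $\rho_N$ by
\[
\P(F_1>x_N)=1/N,\qquad\rho_N\equiv x_N/N=N^{-\gamma+o(1)}.
\]
Our first lemma says that a single large weight can force all the saddle points to move by $\rho_N$ between times $N$ and $2N$.

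\begin{lemma}\label{sweep}
Let $\Omega_N$ be the event that $\Psi_{2N}'(u+\rho_N)\le\Psi_N'(u)$ for all $u\in\Theta$. For every deterministic sequence $N_k\to\infty$, almost surely infinitely many of the events $\Omega_{N_k}$ occur.
\end{lemma}

\begin{proof}
By Karamata's theorem, $N\E[F_1^2;F_1\le x_N]\le Cx_N^2$ and $N\E[F_1;F_1>x_N]\le Cx_N$. So by \eqref{maximal} there is $C_0$ such that, for large $N$ and each $i\le N$,
\begin{equation}\label{rest}
\Big\|\sum_{j\le n,\,j\ne i}\xi_j\Big\|\le C_0x_N\quad\text{for }n=N\text{ and }n=2N,
\end{equation}
with probability at least $3/4$. For a constant $\Lambda>4$, let $\Omega_{N,i}$ be the event that \eqref{rest} holds and $i$ is the only index in $\{1,\dots,N\}$ with $F_i>\Lambda x_N$. These events are disjoint. Since $N\P(F_1>\Lambda x_N)\to\Lambda^{-p}<1/4$, independence gives
\[
\liminf_{N\to\infty}\P\Big(\bigcup_{i\le N}\Omega_{N,i}\Big)\ge\tfrac12\Lambda^{-p}.
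\]

On $\Omega_{N,i}$ the weight $W_i$ is large. By convexity and regular variation, for large $N$ and all $u\in\Theta$,
\[
f_i'(u)\ge f_i(u)/u\ge cF_i,\qquad f_i'(u+\rho_N)\le\tfrac32f_i'(u).
\]
Using \eqref{rest} and the Lipschitz property of $g'$, we obtain
\[
\Psi_N'(u)-\Psi_{2N}'(u+\rho_N)\ge\frac{f_i'(u)}N-\frac{f_i'(u+\rho_N)}{2N}-C\rho_N\ge\Big(\frac{c\Lambda}4-C\Big)\rho_N,
\]
where $c$ and $C$ do not depend on $\Lambda$. Taking $\Lambda$ large shows that $\liminf_N\P(\Omega_N)>0$. Hence $\limsup_k\Omega_{N_k}$ has positive probability. This event is invariant under finite permutations of the weights, so its probability is one by the Hewitt--Savage law.
\end{proof}

We now locate the obstacles that the saddle points have to cross. Fix $b\in(1/2,1/r)$ and $\e>0$ with $4\e<2b-1$ and $\e<1-rb$. Let $N=N_k=\lceil t_k^{\beta/b}\rceil$. After passing to a subsequence, $N_k$ is strictly increasing. Put
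\begin{equation}
D\equiv N^{b-\e},\qquad h\equiv N^{b-1-3\e},\qquad\delta\equiv\max\{\rho_N,N^{rb-1+\e}\},
\end{equation}
so that $h\le\delta\to0$. For $j\le N$ let $\tau_j\equiv t_k/W_j$. If $\tau_j\in\Theta$ and $k$ is large, then Assumption \ref{G}(iii) gives
\begin{equation}\label{gap}
|Y_j-f_j'(\tau_j)|=W_j|Z_j-f'(t_k)|\ge4D
\end{equation}
for every value of $Z_j$ in its support. Call $\tau_j$ \emph{isolated} if $\tau_j\in\Theta$ and
\begin{equation}\label{isol}
\sum_{i\le2N,\,i\ne j}\mu_i([\tau_j-h,\tau_j+h])\le D.
\end{equation}

\begin{lemma}\label{dense}
Almost surely, for all large $k$, every subinterval of $\Theta$ of length $\delta$ contains an isolated point.
\end{lemma}

\begin{proof}
Divide $\Theta$ into at most $CN$ cells $Q$, with lengths in $[\delta/4,\delta/2]$. It suffices to find an isolated point in each cell. Write $\mu_A=\sum_{i\in A}\mu_i$. By \eqref{rate} and the Lipschitz property of $g'$, almost surely, for large $k$ and all cells,
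\begin{equation}\label{mass}
\mu_{\{1,\dots,2N\}}(Q^h)\le CN\delta+N^{1-\gamma+o(1)}\le N^{1+\e}\delta.
\end{equation}

Fix a cell $Q$. Let $\CC=\{j\le N:\tau_j\in Q\}$ and let $m$ be its cardinality. The density of $\tau_1$ at $u\in\Theta$ is $t_ku^{-2}\pi(t_k/u)$. It is comparable to $t_k\pi(t_k)=N^{-rb+o(1)}$, uniformly in $u$. So $m$ is binomial with mean at least $N^{\e-o(1)}$, and
\[
\P(m<N^{\e/2})\le\exp(-N^{\e/2}).
\]
Condition on $\CC$ and on the weights with indices outside $\CC$. Then the $\tau_j$, $j\in\CC$, are independent, with densities at most $C/\delta$ on $Q$. For $j\in\CC$, split the other indices into
\[
A_j^+=\{i\in\CC:i>j\},\qquad A_j^-=\{1,\dots,2N\}\setminus(A_j^+\cup\{j\}),
\]
and define the events
\[
B_j^\pm=\Big\{\mu_{A_j^\pm}(Q^h)\le N^{1+\e}\delta,\ \ \mu_{A_j^\pm}([\tau_j-h,\tau_j+h])>D/2\Big\}.
\]
Every measure $\mu$ satisfies $\int_Q\mu([u-h,u+h])\,du\le2h\mu(Q^h)$. So, given in addition $(W_i)_{i\in A_j^\pm}$, Markov's inequality bounds the probability of $B_j^\pm$ by
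\[
\frac2D\cdot\frac C\delta\cdot2hN^{1+\e}\delta\le CN^{-\e}.
\]
Reveal the weights with indices in $\CC$ in increasing order of the index for the events $B_j^-$, and in decreasing order for the events $B_j^+$. For either sign, the probability that at least $m/2$ of these events occur is at most $2^m(CN^{-\e})^{m/2}\le e^{-m}$.

Hence, with probability at least $1-3\exp(-N^{\e/2})$, there is $j\in\CC$ for which neither $B_j^+$ nor $B_j^-$ occurs. By the Borel--Cantelli lemma, almost surely this is the case for all cells and all large $k$. By \eqref{mass}, such a $\tau_j$ is isolated.
\end{proof}

The next lemma shows that an isolated point cannot be jumped over.

\begin{lemma}\label{defect}
Almost surely the following holds for all large $k$. If $\tau$ is isolated and $a\in g'(\Theta)$ satisfies $\Psi_{2N}'(\tau)\le a\le\Psi_N'(\tau)$, then
\[
R_n(a)\ge N^{2b-1-4\e}\quad\text{for some }n\in[N,2N].
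\]
\end{lemma}

\begin{proof}
Let $\tau=\tau_j$ and $y_n=n(\Psi_n'(\tau)-a)$. Then $y_N\ge0\ge y_{2N}$, and
\[
y_{n+1}-y_n=f_{n+1}'(\tau)-a\ge-a.
\]
Let $n$ be the last time in $[N,2N]$ with $y_n\ge0$. Then $0\le y_n\le a\le D$. By convexity of $\Psi_n$, and since $\vt_n(a)>0$,
\[
nI_n(a)-n(\tau a-\Psi_n(\tau))\le(\tau-\vt_n(a))y_n\le\tau a\le C.
\]
So \eqref{tilt} with $u=\tau$ gives
\begin{equation}\label{small}
e^{-R_n(a)}\le C\big(e^{-\vt_0D}+\P_\tau(0\le S_n-an\le D)\big).
\end{equation}
Decompose
\[
S_n-an=y_n+(Y_j-f_j'(\tau))+T,\qquad T=\sum_{i\le n,\,i\ne j}(Y_i-f_i'(\tau)).
\]
By \eqref{gap}, the event in \eqref{small} forces $|T|\ge3D$. By \eqref{increment} and \eqref{isol}, $\E_\tau[e^{\pm hT}]\le e^{hD}$, and so $\P_\tau(|T|\ge3D)\le2e^{-2hD}$. Since $h\to0$ and $hD=N^{2b-1-4\e}\to\infty$, it follows that $R_n(a)\ge hD$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
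We work on the event of probability one on which Lemmas \ref{sweep}--\ref{defect} hold for all rational choices of $\vt_0$, $\vt_*$, $b$ and $\e$. Below, $N$ runs through the infinitely many large $N_k$ for which $\Omega_{N_k}$ occurs.

(a) Take $b\in(1/2,1/(pr))$ and $\e$ so small that $rb+\e<1/p$. Then $\delta=\rho_N$ for large $N$. Given $a\in J$, choose $\Theta$ with $\vt(a)$ in its interior, and put $u=\vt_N(a)$. For large $N$, the interval $[u,u+\rho_N]$ lies in $\Theta$ and so contains an isolated point $\tau$. On $\Omega_N$,
\[
\Psi_{2N}'(\tau)\le\Psi_{2N}'(u+\rho_N)\le\Psi_N'(u)=a\le\Psi_N'(\tau).
\]
Lemma \ref{defect} gives $\chi(a)\ge2b-1-4\e$. Let $\e\downarrow0$ and $b\uparrow1/(pr)$.

(b) If $\kappa<2/(pr)-1$, then $\EE_\kappa=J$ by (a). Otherwise take $b\in((1+\kappa)/2,1/r)$ and $\e$ so small that $2b-1-4\e>\kappa$. Then $rb>1/p$, so for large $N$,
\[
\delta=N^{-\zeta},\qquad\zeta\equiv1-rb-\e\in(0,\gamma).
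\]
Choose $\Theta$ with $g'(\Theta)\subset J'$. For an isolated $\tau$, consider the interval $V_\tau=[\Psi_{2N}'(\tau),\Psi_N'(\tau)]$. On $\Omega_N$, by \eqref{convex},
\[
|V_\tau|\ge\Psi_{2N}'(\tau+\rho_N)-\Psi_{2N}'(\tau)\ge c\rho_N.
\]
By \eqref{rate}, $V_\tau$ lies within distance $\delta$ of $g'(\tau)$. As $g'$ is Lipschitz on $\Theta$, Lemma \ref{dense} shows that, for some constant $C_1$, every subinterval of $g'(\Theta)$ of length $C_1\delta$ contains some $V_\tau$.

Pick a rapidly increasing sequence $N^{(i)}$ of such values of $N$, with $\log N^{(i-1)}=o(\log N^{(i)})$. Let $\ell_i$ and $\delta_i$ be the corresponding values of $c\rho_N$ and $C_1\delta$. We build a Cantor set, starting from $g'(\Theta)$ as generation $0$, with $\ell_0=|g'(\Theta)|$. Inside each interval of generation $i-1$ we select $m_i=\lfloor\ell_{i-1}/(2\delta_i)\rfloor\ge2$ closed intervals of length $\ell_i$. They can be chosen with gaps of at least $\delta_i$ between them, and each inside some $V_\tau$ belonging to $N^{(i)}$. By Lemma \ref{defect}, the resulting Cantor set is contained in $\EE_\kappa$.

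By \cite[Example 4.6]{Fa}, a Cantor set with branching numbers $m_i\ge2$ and decreasing gap bounds $\delta_i$ has dimension at least
\[
\liminf_{i\to\infty}\frac{\log(m_1\cdots m_{i-1})}{-\log(m_i\delta_i)}.
\]
In our case this is at least
\[
\liminf_{i\to\infty}\frac{\log m_{i-1}}{\log(4/\ell_{i-1})}=\frac\zeta\gamma.
\]
As $\e\downarrow0$ and $b\downarrow(1+\kappa)/2$, the last quantity tends to $d_{p,r}(\kappa)$.

(c) Apply Theorem \ref{upper} with exponents $p'\uparrow p$. Its part (b) gives equality in (b). Its part (a) gives $\dim\EE\le d_p(0)$ if $p>\sqrt2$, while for $p\le\sqrt2$ the required upper bound is trivial. The lower bound on $\dim\EE$ follows from $\EE_0\subset\EE$. Finally, $d_p(\kappa)<1$ for $\kappa>2/p^2-1$, so that $\chi(a)\le\max\{0,2/p^2-1\}$ for almost every $a$. The reverse inequality follows from (a) and $\chi\ge0$.
\end{proof}

\end{document}
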